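# On the Worst-Case Analysis of Maximum Clique Algorithms: the exponent of a degree-based branching rule can be uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Branch and bound algorithms for the Maximum Clique Problem prune with a vertex coloring and use degree information to choose where to branch. Lavnikevich proved an $\Omega(2^{0.2n})$ lower bound for such algorithms by joining copies of a 5-cycle. His motivation was that the known methods of analysis give no tight upper bounds.

We prove that no general method can give them. We consider algorithms with binary branching, a greedy or optimal coloring bound and no reduction rules, whose branching vertex is chosen by a finite table of iterated degrees. It is undecidable whether such an algorithm generates at most $1.381^{n+o(n)}$ subproblems or needs at least $1.41^{n}$ in the worst case, even if one of the two is promised. Every real number in $[1.381,\sqrt2)$ that is computably approximable from below is the exact worst-case base of such an algorithm. When the incumbent clique is not used for pruning, no other base in this interval occurs, and joins of copies of one graph give arbitrarily good lower bounds.

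## 1. Introduction

The *worst-case complexity* of an algorithm is the largest amount of work it does on an input of order $n$. For a branch and bound algorithm we measure work by the number of subproblems. This number usually grows like $\beta^n$, and $\beta$ is called the *base* of the algorithm.

A *lower bound* on the base comes from a family of hard inputs. An *upper bound* comes from a proof that covers all inputs. An analysis is *tight* if the two agree. For most exact clique algorithms they do not agree, and it is natural to hope that a better method of analysis will close the gap.

To ask whether such a method exists, we need some notions from computability. A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. It is *upper semicomputable* if it is the infimum of one, and *computable* if it is both. Every interval contains lower semicomputable numbers that are not computable.

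A *method of analysis* is an effective procedure that receives the description of an algorithm and lists upper bounds on its base. It is *sound* if all listed bounds are true. Any formal proof system gives such a method, since its proofs can be enumerated.

We show that every sound method fails by an exponential factor on some algorithm of a very simple kind. The algorithms that we construct are artificial, and we do not determine the base of any published solver.

## 2. Notations and Definitions

Let $G=(V,E)$ be a simple graph of order $n$ with numbered vertices. Its clique number is $\omega(G)$ and its chromatic number is $\chi(G)$.

We work in the *complement* $H$ of $G$. **From now on, degrees, neighbors, distances and components refer to the subgraph of $H$ induced by the current candidate set.** Thus the degree of $v$ counts the candidates that cannot be in a clique with $v$. The set $N[v]$ consists of $v$ and its neighbors. A vertex of degree 0 is *isolated*, and a vertex of degree 1 is *pendant*.

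A *subproblem* $(Q,P)$ consists of a clique $Q$ of $G$ and a set $P$ of candidates, each of which can be added to $Q$. *Branching* on $v\in P$ produces the *inclusion* $(Q+v,\ P\setminus N[v])$ and the *exclusion* $(Q,\ P-v)$.

Sort $P$ by nondecreasing degree, breaking ties by vertex number. This is the usual largest-first order of $G[P]$. Let $K(P)$ be the size of the clique built greedily in this order. Let $U(P)$ be either the number of colors used by first-fit coloring in this order, or $\chi(G[P])$. All results hold for both choices. We have
$$K(P)\le\omega(G[P])\le\chi(G[P])\le U(P).$$

Fix a *threshold* $\Delta$. The *types* of a vertex are defined recursively:

- $t_0(v)$ is the same for all vertices;
- $t_{i+1}(v)=\infty$ if $v$ has degree greater than $\Delta$;
- otherwise $t_{i+1}(v)$ is the multiset of the types $t_i(u)$ of the neighbors $u$ of $v$.

So $t_1$ gives the degree and $t_2$ gives the degrees of the neighbors, up to the threshold. These are the data used by the orderings of Tomita and Kameda [17].

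A *degree rule* of *depth* $r\ge1$ is a finite table that assigns an integer *score* to each possible type $t_r$. It defines the following algorithm.

```
void SEARCH(clique Q, candidates P) {
    // step 1. Try to improve the incumbent
    if (|Q| + K(P) > |Qmax|) Qmax = Q + GREEDY_CLIQUE(P);
    // step 2. Prune by the coloring bound
    if (|Q| + U(P) <= |Qmax|) return;
    // step 3. Branch
    v = a vertex of P with the highest score;
    SEARCH(Q + v, P \ N[v]);
    SEARCH(Q, P - v);
}
```

The search tree depends on how soon good cliques are found. We therefore consider two extreme stopping tests for a rule $A$.

- The *lower tree* stops at $(Q,P)$ when $|Q|+U(P)\le\omega(G)$. This is the case in which a maximum clique is known from the start.
- The *upper tree* stops at $(Q,P)$ when $U(P)=K(P)$. It makes no use of the incumbent.

Every run of SEARCH contains a lower tree and is contained in an upper tree. Let $L_A^-(G)$ and $L_A^+(G)$ be the numbers of leaves of these trees, maximized over all ways of breaking ties between scores. The *lower base* and the *upper base* of $A$ are
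$$\beta^{\pm}(A)=\limsup_{n\to\infty}\ \max_{|V(G)|=n}L_A^{\pm}(G)^{1/n}.$$
Clearly $\beta^-(A)\le\beta^+(A)$.

## 3. Maximum Clique Algorithm Complexity

We recall what is known about the bases of clique algorithms, omitting polynomial factors.

$\Theta(3^{n/3})$. Listing all maximal cliques has a tight analysis. Moon and Moser [13] gave the lower bound, and Tomita, Tanaka and Takahashi [18] gave a matching algorithm.

$O(2^{n/3})$ to $O(1.1996^n)$. For finding one maximum clique, the bound of Tarjan and Trojanowski [16] has been improved many times, for example by Robson [14] and by Xiao and Nagamochi [19].

These bounds come from recurrences. Eppstein [6] showed how to solve such recurrences tightly, but a recurrence may overestimate its algorithm. Measure and Conquer [7] and piecewise analysis [4] produce better recurrences. Fomin, Grandoni and Kratsch [7] still found a large gap between the upper and lower bounds for their own algorithm.

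$\Omega(2^{0.2n})$. Practical solvers follow Balas and Yu [2] and prune with a coloring. Lavnikevich [12] showed that the join of $n/5$ five-cycles forces $2^{0.2n}$ subproblems, however good the coloring is.

Our first result is that this way of proving lower bounds loses nothing for the upper tree.

**Theorem 3.1.** *For every degree rule $A$,*
$$\beta^+(A)=\sup_G L_A^+(G)^{1/|V(G)|},$$
*and joins of copies of a single graph give lower bounds arbitrarily close to $\beta^+(A)$. In particular, $\beta^+(A)$ is lower semicomputable.*

Let $\beta^*$ be the infimum of $\beta^+(A)$ over all degree rules. We shall see that $2^{0.2}\le\beta^*\le1.381$. The main theorem determines all upper bases between $\beta^*$ and $\sqrt2$.

**Theorem 3.2.** *Let $A$ be a degree rule and let $\beta^+(A)\le\beta<\sqrt2$. If $\beta$ is lower semicomputable, then some degree rule $B$ satisfies*
$$\beta^-(B)=\beta^+(B)=\beta .$$
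*Hence a number in $(\beta^*,\sqrt2)$ is the upper base of a degree rule if and only if it is lower semicomputable. For $\beta\ge1.381$, depth 7 suffices.*

**Theorem 3.3.** *No algorithm distinguishes the degree rules of depth 7 with $\beta^+\le1.381$ from those with $\beta^->1.41$. For every sound method of analysis, there is such a rule $B$ with $\beta^+(B)\le1.381$ for which the method lists no bound $\beta^-(B)\le c$ with $c\le1.41$.*

Several earlier results have a similar form. Running-time bounds for arbitrary Turing machines are undecidable [9]. Rosenfeld [15] proved that a threshold question about growth rates of bilinear systems is undecidable. Theorem 3.2 is modeled on the theorem of Hochman and Meyerovitch [10], that the entropies of multidimensional shifts of finite type are the nonnegative upper semicomputable numbers. Like them, we encode computations by tilings.

The difficulty here is that a degree rule is very weak. It has no memory, and it cannot distinguish a graph from its covering graphs, in the sense of Angluin [1]. So it cannot see whether a walk closes up, and it cannot recognize a grid. Our rule uses its own branching steps to mark one vertex at a time and then looks for the mark. This is the marker technique from graph exploration [5]. The input may contain false marks, so we repeat the test in synchronized rounds, of which only the first few can be faked.

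## 4. The Join Graph

The *join* $G_1+G_2$ is obtained from disjoint copies of $G_1$ and $G_2$ by adding all edges between them. Its complement is the disjoint union of their complements.

Both greedy procedures treat the components of $H$ independently. Hence $K$ and $U$ are additive over components. The score of a vertex depends only on its own component.

**Proposition 4.1.** *If every vertex of degree at least 2 has a pendant neighbor, then $U(P)=K(P)$. A component of this kind with at least three vertices contributes its number of pendant vertices to both.*

**Proof.** A component with one or two vertices contributes 1 to both. In a larger component the pendant vertices come first in the order, and no two of them are neighbors. They all enter the greedy clique, and each opens its own color class. Every other vertex $v$ can join the class of one of its pendant neighbors, which no vertex except $v$ can enter. So no further class is opened. ∎

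**Proposition 4.2.** $L_A^+(G_1+G_2)\ge L_A^+(G_1)\,L_A^+(G_2)$.

**Proof.** Fix upper trees $T_1,T_2$ attaining the two maxima. At each subproblem of the join, the highest score occurs in some part $G_i$. If that part is at an inner node of $T_i$, branch on the vertex prescribed by $T_i$. Otherwise branch on any vertex of highest score.

The difference $U-K$ is nonnegative and additive. So the search does not stop while either part is at an inner node of its tree. Every root-to-leaf path therefore determines a leaf of $T_1$ and a leaf of $T_2$, and every such pair occurs. ∎

**Proof of Theorem 3.1.** By Proposition 4.2, the join of $j$ copies of $G$ has at least $L_A^+(G)^j$ leaves. So $\beta^+(A)$ is at least the stated supremum, and the reverse inequality holds by definition. The number $L_A^+(G)$ is computable from $G$. ∎

In particular,
$$L_A^+(G)\le\beta^+(A)^{n}\quad\text{for every graph } G \text{ of order } n. \tag{1}$$
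The 5-cycle has $U\ge3$ and $K=2$, so its upper tree has at least two leaves. This gives $\beta^+(A)\ge2^{0.2}$ for every rule, as in [12].

**Proposition 4.3.** *Let $A'$ be obtained from $A$ by giving isolated vertices a score below all others. Then $L_{A'}^+(G)\le L_A^+(G)$.*

**Proof.** Use induction on the order. If the search stops at once, there is nothing to prove. If some non-isolated vertex has the highest $A$-score, every choice of $A'$ is also a choice of $A$, and induction applies to both children.

Otherwise $A$ branches on an isolated vertex $v$, and both children have candidate set $V-v$. Deleting $v$ does not change the tree of $A'$, so induction applies again. ∎

**Proposition 4.4.** *The rule $A_0$ with score $\min(\deg v,3)$ has $\beta^+(A_0)\le1.381$.*

**Proof.** Give weight 0 to isolated vertices, $0.6$ to pendant vertices and 1 to all others. Let $\mu\le n$ be the total weight. If all degrees are at most 1, the search stops by Proposition 4.1.

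Suppose the branching vertex has degree at least 3. Choose three of its neighbors, of which $j$ are pendant. Exclusion and inclusion decrease $\mu$ by at least $1+0.6j$ and $4-0.4j$, respectively.

Otherwise the maximum degree is 2. If the branching vertex has $j$ pendant neighbors, the decreases are at least $1.8+0.2j$ and $3-0.4j$.

The resulting pairs $(a,a')$ are
$$(1,4),\ (1.6,3.6),\ (2.2,3.2),\ (2.8,2.8),\ (1.8,3),\ (2,2.6),\ (2.2,2.2).$$
Each satisfies $1.381^{-a}+1.381^{-a'}\le1$. By induction there are at most $1.381^\mu$ leaves. ∎

## 5. Machine graphs

### Tiles

Let $M$ be a deterministic linear bounded automaton with input alphabet $\{0,1\}$. That is, $M$ is a Turing machine that may use only the cells occupied by its input. The *density* of a nonempty word is its fraction of ones.

We use the standard encoding of computations by square tiles with colored sides [3]. One color $\partial$ is reserved for the boundary. A *correct rectangle* is a tiled rectangle in which touching sides have equal colors and $\partial$ appears exactly on the boundary.

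The bottom row writes an input word and places the head at its left end. Colors passed upward carry the tape symbol, the state if the head is present, and the original input bit of the column. Colors passed sideways carry the moves of the head. The top row is allowed only in the accepting state. Call a tile *heavy* if the input bit of its column is 1.

This gives a finite tile set, computable from $M$, with the following property.

**Proposition 5.1.** *A number $p$ is the fraction of heavy tiles in some correct rectangle if and only if it is the density of some word accepted by $M$.*

Replace each tile by nine copies, one for each *position* in $\mathbb Z_3^2$, and number the resulting tiles $1,\dots,k$. Let $q$ be a positive multiple of 3, and put
$$s=71+3k,\qquad g=qs,\qquad 
\ell_\tau=\begin{cases}s-1-3\tau&\text{if tile }\tau\text{ is not heavy},\\ s-1-3\tau+3g&\text{if it is heavy}.\end{cases}$$
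Note that $\ell_\tau\ge70$.

### Big vertices and their attachments

A vertex is *big* if its degree is at least 35. A *fuse* is a vertex of degree 2 with exactly one pendant neighbor, called its *tip*. A *flag* is a vertex of degree 3 with exactly two pendant neighbors.

A big vertex $v$ is *well formed* if:

- each of its neighbors is pendant, a fuse, a flag or big, and at most four are big;
- its number $\tau$ of flags lies in $\{1,\dots,k\}$;
- its number $\ell$ of pendant neighbors and its number $c$ of fuses satisfy $\ell\ge\ell_\tau$ and $\ell+c\le\ell_\tau+g$.

We call $\tau$ the *tile* of $v$ and $c\in\{0,\dots,g\}$ its *counter*. The *round* of $v$ is $\lceil c/3\rceil$. The vertex is *fresh*, *marked* or *tested* when $c\equiv0$, $2$ or $1\pmod3$, respectively. As the counter decreases, each round passes through these three states in this order.

A well-formed neighbor of $v$ lies to the *east*, *west*, *north* or *south* of $v$ if its position exceeds that of $v$ by $(1,0)$, $(-1,0)$, $(0,1)$ or $(0,-1)$, respectively. The *square walk* from $v$ goes east, north, west and south, each time to the unique well-formed neighbor in that direction.

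A big vertex $v$ is *sound* if the following conditions hold.

**(S1)** The vertex $v$ and its big neighbors are well formed, and each big neighbor lies in one of the four directions.

**(S2)** There is no big neighbor in a direction where the tile of $v$ has color $\partial$. There is exactly one in each other direction. Its tile matches that of $v$ on the common side, and the two tiles agree on which of the two perpendicular sides have color $\partial$.

**(S3)** The counters of $v$ and of any big neighbor are in the same round, or are $3j$ and $3j+1$ for some $j$.

**(S4)** If $v$ is marked and has neighbors to the east and north, then its square walk exists and ends at a marked vertex.

Choose the threshold $\Delta$ at least as large as every possible degree of a well-formed vertex. The type $t_3(v)$ determines whether $v$ is well formed, together with its tile and counter. Since the square walk has four steps, $t_7(v)$ determines whether $v$ is sound.

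Condition (S4) does not say that the walk returns to $v$. No type can express that.

### Machines

A component is *plain* if it has no big vertex. It is a *machine* if it has a big vertex and all its big vertices are sound. The big vertices of a machine induce a connected graph. Every other vertex of the machine is attached to exactly one of them, either directly or through a fuse or flag. So Proposition 4.1 applies to machines.

A machine is *closed* if the square walk returns to its start from every vertex that has neighbors to the east and north. A *corner* is a big vertex whose tile has $\partial$ on its south and west sides.

**Proposition 5.2.** *The big vertices of a closed machine with a corner form a correct rectangle.*

**Proof.** By (S2), the step in each direction is an injective partial map. Starting at the corner, the steps to the east and the steps to the north therefore trace two finite paths.

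Let $v_{ij}$ be reached from the corner by $i$ steps east and then $j$ steps north, within the lengths of these paths. Induction on $j$, using closedness and the agreement on $\partial$ in (S2), shows three facts. All $v_{ij}$ exist, the east neighbor of $v_{ij}$ is $v_{i+1,j}$ except in the last column, and $\partial$ occurs exactly on the four outer sides.

The vertices $v_{ij}$ are distinct, because $i$ and $j$ are their numbers of steps to the west and south boundaries. They have no other big neighbors, so they are all the big vertices of the machine. ∎

**Proposition 5.3.** *A machine with $m$ big vertices, a fraction $p$ of heavy tiles and $f$ fuses has at least $2f+m(s+3gp)$ vertices. Equality holds if every big vertex has exactly $\ell_\tau$ pendant neighbors.*

**Proof.** A big vertex, its flags with their pendant vertices, and $\ell_\tau$ pendant neighbors make up $1+3\tau+\ell_\tau$ vertices. This is $s$, or $s+3g$ for a heavy tile. Each fuse and its tip add two. ∎

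## 6. The branching rule

Fix a degree rule $A$. We define a degree rule $B=B(A,M,q)$ by Table 6-1. A vertex belongs to the first level that describes it, and earlier levels have higher scores.

**Table 6-1. The rule $B$.**

| Level | Branching vertex |
|---|---|
| 1 | a big vertex that is not sound |
| 2 | the tip of a fuse of a marked vertex |
| 3 | the tip of a fuse of a tested vertex that has a big neighbor with a smaller counter |
| 4 | the tip of a fuse of a fresh vertex |
| 5 | the tip of a fuse of a tested corner |
| 6 | a non-isolated vertex with no big vertex within distance 2; these are ranked by their $A$-scores |
| 7 | any other vertex |

The depth of $B$ is the maximum of 7 and the depth of $A$. Its threshold is the maximum of $\Delta$ and the threshold of $A$. Its table is computable from $A$, $M$ and $q$.

A step at levels 2–5 is called a *burn*. Inclusion deletes the tip and its fuse. Exclusion deletes the tip and turns the fuse into a pendant vertex. In both children the counter drops by one, and the big vertex stays well formed with the same tile.

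Table 6-2 follows one round on a correct rectangle with four big vertices, the corner being listed first.

**Table 6-2. One round of the rule $B$.**

| Level applied | Counters afterward | Effect |
|---|---|---|
| – | 3, 3, 3, 3 | all vertices are fresh |
| 4 | 2, 3, 3, 3 | one vertex is marked, and (S4) tests its square |
| 2 | 1, 3, 3, 3 | the mark is removed |
| 4, 2 (three times) | 1, 1, 1, 1 | the other vertices are tested |
| 5 | 0, 1, 1, 1 | the corner starts the next round |
| 3 (three times) | 0, 0, 0, 0 | the new round spreads |

For the next proposition, suppose that all components are plain or machines. Follow any sequence of branchings by $B$, without a stopping test, until no vertex of levels 1–5 remains. A machine *fails* if one of its big vertices becomes unsound.

**Proposition 6.1.** *Let $C$ be one of the initial machines, with $m$ big vertices.*

*(a) If $C$ fails, all its big vertices are deleted before any further burn.*

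*(b) If $C$ is a correct rectangle whose counters all equal the same multiple of 3, then it never fails and all its fuses are burned.*

*(c) In general, either $C$ undergoes at most $7m$ burns, or it is a correct rectangle and never fails.*

**Proof.** (a) Level 1 deletes at least one big vertex of $C$. The surviving big vertices keep their pendant neighbors and flags, so they remain big and keep their tiles. By connectivity, if any survive, one of them has lost a big neighbor and violates (S2). So level 1 applies until none is left.

For (b) and (c), consider a moment at which level 4 or 5 is applied in $C$. No vertex is marked, since otherwise level 2 would apply. No two neighbors have counters $3j$ and $3j+1$, since otherwise level 3 would apply. By (S3) and connectivity, all vertices of $C$ are then in the same round, and each is fresh or tested. The round continues as follows.

1. Level 4 marks a fresh vertex $v$, which becomes the only marked vertex. If $v$ has neighbors to the east and north, it is now sound exactly when its square walk returns to $v$ itself. If $C$ does not fail, level 2 makes $v$ tested. This repeats until all vertices of $C$ are tested.
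2. If $C$ has no corner, nothing more happens in $C$. Otherwise level 5 makes a corner fresh in the next round. Level 3 then makes all other vertices fresh before level 4 is used again. No failure occurs during this stage.

In a correct rectangle every test succeeds. This proves (b).

For (c), only levels 2 and 3 act in $C$ before the first such moment. They do not burn fuses of fresh vertices, so they burn at most two fuses per big vertex. Completing the round in progress takes at most three more burns per vertex. If another round follows, then $C$ has a corner and all its vertices start that round fresh.

Stage 1 of this new round takes at most two burns per vertex and tests every square. If $C$ fails here, the total is at most $7m$. Otherwise $C$ is closed, so it is a correct rectangle by Proposition 5.2, and every later test succeeds as well. ∎

Define
$$b(p)=2^{1/(2+1/q+3p)}<\sqrt2 .$$
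Let $\lambda$ be the infimum of the densities of the words accepted by $M$, and put $b=b(\lambda)$. If $M$ accepts no word, put $b=1$.

**Proposition 6.2.** *We have $\beta^-(B)\ge b$. The lower bound holds for every way of breaking ties.*

**Proof.** The case $b=1$ is trivial. Otherwise take an accepted word of density $p$ and its correct rectangle, with $m$ tiles. Build the corresponding machine with all counters equal to $g$ and exactly $\ell_\tau$ pendant neighbors at each big vertex. Let $H$ consist of $j$ copies of this machine and one 5-cycle. By Proposition 5.3,
$$n=jm(2g+s+3gp)+5 .$$

By Proposition 6.1(b), the rule performs $jmg$ burns along every branch before it touches the 5-cycle. We check that none of these subproblems is pruned.

Both outcomes of a burn preserve the sum of $|Q|$ and the number of pendant vertices. By Proposition 4.1, we therefore have $|Q|+\omega(G[P])=\omega(G)$ throughout. The 5-cycle is its own complement, and it gives $U(P)\ge\omega(G[P])+1$. Hence $|Q|+U(P)>\omega(G)$.

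The lower tree thus has at least $2^{jmg}$ leaves. Letting $j\to\infty$ and using $s=g/q$ gives $\beta^-(B)\ge b(p)$. Now let $p$ approach $\lambda$. ∎

The upper bound must hold on all graphs, including those that only imitate machines. We use the usual weighting of search tree edges [11].

**Proposition 6.3.** *Let $\beta\ge\max(2^{0.2},b)$ and let $G$ be any graph of order $n$. Branch by $B$, without a stopping test, for as long as a vertex of levels 1–5 exists. At a leaf $z$ of the resulting tree, let $n_z$ be the number of non-isolated vertices in plain components. Then*
$$\sum_z\beta^{\,n_z}\le\beta^{\,n}.$$

**Proof.** At a step of level 1, give weight $\beta^{-1}$ to the exclusion and $\beta^{-36}$ to the inclusion. Their sum is at most $2^{-0.2}+2^{-7.2}<1$. At a burn, give weight $1/2$ to both children.

Let $w(z)$ be the product of the weights on the path to $z$. Then $\sum_z w(z)\le1$, so it suffices to prove
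$$w(z)\ge\beta^{-(n-n_z)}. \tag{2}$$

The path begins with steps of level 1 and continues with them until all big vertices are sound. An exclusion deletes one vertex, and an inclusion deletes at least 36. So the weight of this initial part is at least $\beta^{-d}$, where $d$ is the number of deleted vertices.

At that point every component is plain or a machine. Each later step acts inside the vertex set $C$ of one of these machines. Let $C$ have $m$ big vertices. Proposition 6.1(c) leaves two cases.

*Case 1: $C$ undergoes at most $7m$ burns.* It also undergoes at most $m$ steps of level 1. Since $\beta^{35}\ge2^7$, the product of their weights is at least
$$2^{-7m}\beta^{-36m}\ge\beta^{-71m}.$$
The big vertices of $C$ and their pendant neighbors make up at least $71m$ vertices. At $z$, each of these is deleted, is isolated, or lies in a machine. None is counted in $n_z$.

*Case 2: $C$ is a correct rectangle and never fails.* No vertex of $C$ is counted in $n_z$. Let $C$ have $f\le gm$ fuses and a fraction $p$ of heavy tiles. The product of the weights in $C$ is at least $2^{-f}$.

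Proposition 5.1 gives $p\ge\lambda$, and so
$$2^{gm}=b(p)^{m(2g+s+3gp)}\le b^{\,m(2g+s+3gp)} .$$
Since $b^2<2$, we also have $2^{gm-f}\ge b^{\,2(gm-f)}$. Dividing and applying Proposition 5.3 gives
$$2^f\le b^{\,2f+m(s+3gp)}\le\beta^{|C|}.$$

In each case the weight is paid for by vertices of $C$ that are not counted in $n_z$. These sets are disjoint from each other and from the first $d$ deleted vertices. Multiplying the estimates proves (2). ∎

**Proposition 6.4.** *For every $A$, $M$ and $q$,*
$$b\ \le\ \beta^-(B)\ \le\ \beta^+(B)\ \le\ \max\{\beta^+(A),\,b\}.$$

**Proof.** Only the last inequality remains. Put $\beta=\max\{\beta^+(A),b\}$, so that $\beta\ge2^{0.2}$. Ignoring the stopping test during levels 1–5 can only enlarge the upper tree.

Consider a leaf $z$ from Proposition 6.3. The machines and isolated vertices contribute nothing to $U-K$. So, as long as the search continues below $z$, some plain component has a non-isolated vertex. Every vertex of a machine is within distance 2 of a big vertex. Hence level 6 applies only to plain components, and the machines remain unchanged.

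Below $z$, the rule $B$ therefore acts as the rule $A'$ of Proposition 4.3 on a graph of order $n_z$. By that proposition and (1), there are at most $\beta^{n_z}$ leaves below $z$. Proposition 6.3 now gives $L_B^+(G)\le\beta^n$. ∎

## 7. Consequences

**Proof of Theorem 3.2.** Since $2^{0.2}\le\beta<\sqrt2$, the number
$$\kappa=\frac1{\log_2\beta}-2$$
lies in $(0,3]$. Choose a multiple $q$ of 3 with $1/q<\kappa$, and put $\lambda=(\kappa-1/q)/3$. Then $0<\lambda<1$ and $b(\lambda)=\beta$.

The number $\lambda$ is upper semicomputable, because $\beta$ is lower semicomputable. Fix a program that lists rationals with infimum $\lambda$. Let $M$ simulate this program within its available space, and accept as soon as a listed number is smaller than the density of the input.

Every accepted word has density greater than $\lambda$. Conversely, for each rational $p\in(\lambda,1]$, all sufficiently long words of density $p$ are accepted. So the infimum of the accepted densities is $\lambda$. Proposition 6.4 gives $\beta^-(B)=\beta^+(B)=\beta$.

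The converse follows from Theorem 3.1. For $\beta\ge1.381$ we may take $A=A_0$, and then $B$ has depth 7. ∎

**Proof of Theorem 3.3.** Given a Turing machine $N$, let $M$ simulate $N$ on the empty input within its available space, and accept if $N$ halts. Put $B_N=B(A_0,M,300)$.

If $N$ never halts, then $b=1$ and $\beta^+(B_N)\le1.381$. If $N$ halts, all long words are accepted. Then $\lambda=0$ and
$$\beta^-(B_N)\ge2^{300/601}>1.41 .$$
So distinguishing the two cases would solve the halting problem.

Suppose a sound method listed a bound of at most $1.41$ for every $B_N$ with $N$ non-halting. By soundness it would list no such bound when $N$ halts. The non-halting machines would then be recursively enumerable, which is false. ∎

The failure can also be confined to a single rule.

**Proposition 7.1.** *There is a degree rule $B$ of depth 7 with the following property. For every sound method of analysis there is an $\varepsilon>0$ such that all its bounds on $\beta^-(B)$ exceed $\beta^-(B)+\varepsilon$.*

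**Proof.** Apply Theorem 3.2 to a lower semicomputable number $\beta\in(1.381,\sqrt2)$ that is not computable. A method whose bounds approached $\beta$ would make it upper semicomputable, and hence computable. ∎

The rule $A_0$ is not essential. The same table can be placed in front of any clique algorithm, including one with reduction rules.

**Proposition 7.2.** *Let $X$ solve the Maximum Clique Problem in time $\gamma^n n^{O(1)}$, where $\gamma\ge2^{0.2}$. Let $X_N$ branch by levels 1–5 of $B_N$ for as long as possible. It then solves the non-isolated plain part by $X$ and the rest greedily.*

*If $N$ does not halt, $X_N$ runs in time $\gamma^n n^{O(1)}$. If $N$ halts, its worst-case base is greater than $1.41$.*

**Proof.** The greedy part is exact by Proposition 4.1. If $N$ does not halt, apply Proposition 6.3 with $\beta=\gamma$. If $N$ halts, use the graphs from Proposition 6.2. ∎

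With the algorithm of [19] as $X$, no procedure can tell whether $X_N$ keeps the bound $1.1996^n n^{O(1)}$ or has base above $1.41$.

Our results leave two questions open. First, Theorem 3.1 concerns the upper tree only. We do not know whether $\beta^-(A)$ is lower semicomputable for every rule, since pruning lets the parts of a join interact. Second, our rules branch on pendant vertices, which a degree-one reduction would remove. We do not know whether Theorem 3.3 holds when this reduction must precede every branching.

## References

1. D. Angluin. Local and global properties in networks of processors. *Proc. 12th ACM STOC* (1980), 82–93.
2. E. Balas, C. S. Yu. Finding a maximum clique in an arbitrary graph. *SIAM J. Comput.* 15 (1986), 1054–1068.
3. J. R. Büchi. Turing-machines and the Entscheidungsproblem. *Math. Ann.* 148 (1962), 201–213.
4. K. Clinch, S. Gaspers, Z. He, A. Saffidine, T. Zhang. A piecewise approach for the analysis of exact algorithms. arXiv:2402.10015 (2024).
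5. G. Dudek, M. Jenkin, E. Milios, D. Wilkes. Robotic exploration as graph construction. *IEEE Trans. Robotics and Automation* 7 (1991), 859–865.
6. D. Eppstein. Quasiconvex analysis of multivariate recurrence equations for backtracking algorithms. *ACM Trans. Algorithms* 2 (2006), 492–509.
7. F. V. Fomin, F. Grandoni, D. Kratsch. A measure & conquer approach for the analysis of exact algorithms. *J. ACM* 56 (2009), Article 25.
8. F. V. Fomin, D. Kratsch. *Exact Exponential Algorithms*. Springer, 2010.
9. P. Hájek. Arithmetical hierarchy and complexity of computation. *Theoret. Comput. Sci.* 8 (1979), 227–237.
10. M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171 (2010), 2011–2038.
11. O. Kullmann. New methods for 3-SAT decision and worst-case analysis. *Theoret. Comput. Sci.* 223 (1999), 1–72.
12. N. Lavnikevich. On the complexity of maximum clique algorithms: usage of coloring heuristics leads to the $\Omega(2^{0.2n})$ algorithm running time lower bound. arXiv:1303.2546 (2013).
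13. J. W. Moon, L. Moser. On cliques in graphs. *Israel J. Math.* 3 (1965), 23–28.
14. J. M. Robson. Algorithms for maximum independent sets. *J. Algorithms* 7 (1986), 425–440.
15. M. Rosenfeld. It is undecidable whether the growth rate of a given bilinear system is 1. *Linear Algebra Appl.* 651 (2022), 131–143.
16. R. E. Tarjan, A. E. Trojanowski. Finding a maximum independent set. *SIAM J. Comput.* 6 (1977), 537–546.
17. E. Tomita, T. Kameda. An efficient branch-and-bound algorithm for finding a maximum clique with computational experiments. *J. Global Optim.* 37 (2007), 95–111.
18. E. Tomita, A. Tanaka, H. Takahashi. The worst-case time complexity for generating all maximal cliques and computational experiments. *Theoret. Comput. Sci.* 363 (2006), 28–42.
19. M. Xiao, H. Nagamochi. Exact algorithms for maximum independent set. *Inform. and Comput.* 255 (2017), 126–146.
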